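\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\game}{\mathcal{G}}
\newcommand{\obj}{\mathsf{Obj}}
\newcommand{\bnd}{\mathsf{Bnd}}
\newcommand{\unb}{\mathsf{Unb}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\chk}{\mathsf{Check}}
\newcommand{\trf}{\mathsf{Transfer}}
\newcommand{\twoexptime}{\mathsf{2EXPTIME}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbN}{\mathbb{N}}

\title{Careful Rational Synthesis With a Fixed Set of Weights:\\ A Decidability Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Careful rational synthesis asks for an equilibrium of a turn-based game that meets a specification without depleting the common resources. Condurache, Dima, Jitaru, Oualhadj and Troquard proved it undecidable with two unbounded resources, and decidable when all resources are bounded. Their reduction is free to choose the weights of the actions, whereas actual agents convert resources at rates dictated by their equipment.

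We determine exactly which sets of allowed weight vectors make the problem undecidable, for any mix of bounded and unbounded resources. When the game starts with an empty stock, either all unbounded resources except at most one are redundant, or the problem is undecidable with two players and reachability objectives. In the first case it is $\twoexptime$-complete for LTL objectives. We also obtain dichotomies when the initial stock is given and when it must be synthesized. The latter problem is undecidable exactly when two unbounded resources can be converted into each other at rates that are not reciprocal, with no net consumption of bounded resources.
\end{abstract}

\section{Introduction}

Agents that share a battery or a store of raw material cannot act on it in arbitrary ways. A generator turns fuel into electricity at a fixed rate, and a pump spends more energy than a turbine recovers. An engineer knows these rates in advance, and needs a synthesis algorithm only for the systems that respect them.

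\medskip
Rational synthesis~\cite{FKL10,CFGR16} looks for a Nash equilibrium whose outcome satisfies a specification, typically written in Linear-time Temporal Logic (LTL). In its careful variant~\cite{CDOT21}, actions consume and produce a common resource, and a deviation is profitable only if it does not deplete it. Condurache, Dima, Jitaru, Oualhadj and Troquard~\cite{CDJOT22} showed that this problem is undecidable with two unbounded resources, and $\twoexptime$-complete when every resource has a finite capacity.

Their undecidability proof uses weights that change one resource alone, and weights that exactly undo one another. One may therefore hope to recover decidability when every action has side effects, or when every conversion gains something, or when every conversion loses something. We call a set $W\subseteq\bbZ^d$ of allowed weights a \emph{technology}, and we ask which technologies admit an algorithm.

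\begin{example}\label{ex:one}
Take two unbounded resources and the technology
\[
\{(1,1),\ (-1,1000),\ (1000,-1)\}.
\]
Each of these weights increases the total stock, so none can be undone. We will see that synthesis is nevertheless undecidable. Now add a third unbounded resource, on which the three weights have effects $+1$, $-1$ and $-1$. Starting from an empty stock, its level never exceeds the other two levels. It is a \emph{bottleneck}, and synthesis becomes decidable.
\end{example}

We prove that from an empty stock, which is the setting of~\cite{CDJOT22}, a bottleneck is the \emph{only} way to obtain decidability. Thus no restriction on the set of weights yields a decidable class in which two unbounded resources matter.

The conclusion of~\cite{CDJOT22} proposes to study synthesis with unspecified quantities. A basic quantity of this kind is the initial stock. Leaving it unspecified moves the frontier.

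\begin{example}\label{ex:two}
Take two unbounded resources and the technology $\{(-2,1),(1,-2)\}$. Nothing enters the system and every conversion is lossy, so each initial stock yields a finite-state game. Yet it is undecidable whether \emph{some} initial stock admits a solution. For the lossless technology $\{(-1,1),(1,-1)\}$ the same question is decidable.
\end{example}

The table summarizes Theorems~\ref{thm:undec} and~\ref{thm:dec}. It applies to every technology, finite or infinite, and to every choice of which resources are bounded. Capacities are part of the input, and the zero weight is always allowed. The conditions are defined in Section~\ref{sec:tech}. Informally, an \emph{exchange} is a two-way conversion between two unbounded resources at non-reciprocal rates. It is \emph{productive} if round trips yield a profit at no cost in any resource.

\begin{center}
\begin{tabular}{lll}
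\hline
Initial stock & Undecidable if and only if & Otherwise, for LTL\\
\hline
empty & $W$ has no bottleneck & $\twoexptime$-complete\\
given & $W$ has a productive exchange & $\twoexptime$-complete\\
unknown & $W$ has an exchange & decidable\\
\hline
\end{tabular}
\end{center}

All the undecidability results hold with two players and reachability objectives. All the algorithms handle any number of players.

\medskip
The closest earlier work is~\cite{CDJOT22}, which settles the empty-stock problem for $W=\bbZ^2$ with unbounded resources, and for bounded resources only. From it we take the unfolding of bounded resources and the idea of letting a second player police upper guards. Equilibrium problems are also undecidable when energy levels are private, see~\cite{Brice26}. Encoding counters as exponents of primes goes back to Minsky~\cite{Minsky} and Conway~\cite{Conway}. Classifications of a similar flavour concern the matrices allowed in affine vector addition systems~\cite{BR20} and the storage mechanisms of energy games~\cite{SZ26}. We know of no earlier classification by sets of weights.

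The main difficulty in the lower bound is that a technology need not offer a test on a single resource. Any test may disturb all resources, and may fail because of a resource other than the intended one. Our checking gadget makes the play itself certify the reason for the failure.

\section{Games on finite graphs}

\subsection{Arenas and resources}

We fix $d$ resources, partitioned into a set $\bnd$ of bounded resources and a set $\unb$ of unbounded ones. Vectors are compared componentwise.

An \emph{arena} is a finite directed graph without dead ends, with an initial state. Each state is labelled with atomic propositions and is controlled by one of finitely many players. Each edge has a \emph{weight} in $\bbZ^d$. Each $j\in\bnd$ has a capacity $\kappa_j\in\bbN$, and we put $\kappa_j=\infty$ for $j\in\unb$. Numbers are written in binary.

\emph{Histories} and \emph{plays} are the finite and infinite paths from the initial state. A \emph{strategy} of a player chooses a successor after each history ending in one of his states. A \emph{profile} consists of one strategy per player, and determines a play, its \emph{outcome}.

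The vector of \emph{levels} starts at a \emph{stock} $x^0\in\bbN^d$ with $x^0\le\kappa$. An edge of weight $w$ changes it from $x$ to $\min(x+w,\kappa)$. A resource is \emph{depleted} when its level is negative. A history or play is \emph{sustainable} if it never depletes a resource.

\subsection{Careful rational synthesis}

A \emph{game} is an arena with an LTL objective $\obj_i$ for each player $i$ and an LTL specification $\obj$. Following~\cite{CDJOT22}, a profile is a \emph{solution} if:
\begin{itemize}
\item its outcome is sustainable and satisfies $\obj$;
\item no player $i$ whose objective fails on the outcome can, by changing only his own strategy, obtain a sustainable outcome that satisfies $\obj_i$.
\end{itemize}
The \emph{empty-stock} problem asks whether there is a solution for $x^0=0$. In the \emph{given-stock} problem, $x^0$ is part of the input. The \emph{unknown-stock} problem asks whether there is a solution for some $x^0$.

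\subsection{Technologies}\label{sec:tech}

A game is \emph{over} $W\subseteq\bbZ^d$ if its weights belong to $W\cup\{0\}$. The \emph{effect} of a word over $W$, or of a path, is the sum of its weights. We write $K(W)$ for the cone of all finite nonnegative rational combinations $x$ of vectors of $W$ such that $x_j\ge0$ for every $j\in\bnd$.

\paragraph{Exchanges}
An \emph{exchange} of $W$ consists of $a,b\in K(W)$ and $i,j\in\unb$ such that
\[
a_i<0<a_j,\qquad b_j<0<b_i,\qquad a_ib_j\neq a_jb_i .
\]
It is \emph{productive} if moreover
\[
|b_j|\,a+a_j\,b\ \ge\ 0\qquad\text{and}\qquad b_i\,a+|a_i|\,b\ \ge\ 0 .
\]
These two vectors are the round trips that leave resource $j$, respectively $i$, unchanged. Both notions are preserved when $a$ and $b$ are multiplied by positive rationals.

\paragraph{Bottlenecks}
A weight $w$ \emph{consumes} $j$ if $w_j<0$, and \emph{produces} $j$ if $w_j>0$. Let $W^\circ$ be the least subset of $W$ that contains every $w\in W$ all of whose consumed resources are produced by vectors of $W^\circ$. By induction, a sustainable history from the empty stock uses only weights in $W^\circ\cup\{0\}$. A resource is \emph{active} if some vector of $W^\circ$ produces it. The vectors of $W^\circ$ vanish on the other resources.

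A set $J\subseteq\unb$ \emph{governs} a cone $C$ if every $x\in C$ that is nonnegative on $J$ satisfies $x\ge0$. We say that $W$ \emph{has a bottleneck} if some $J$ with $|J|\le1$ governs $K(W^\circ)$. In that case, a play from the empty stock is sustainable as soon as it depletes no resource of $\bnd\cup J$. All other resources are redundant.

\begin{lemma}\label{lem:prime}
There is a word $I$ over $W^\circ$ whose prefixes all have nonnegative effect, and whose effect is positive on every active resource.
\end{lemma}

\begin{proof}
Let $V$ be a word whose prefixes have nonnegative effect, initially the empty word. Let $D$ be the set of resources on which its effect is positive. If $D$ misses an active resource then, by minimality of $W^\circ$, some $w\in W^\circ$ consumes only resources of $D$ and produces one outside $D$. Replacing $V$ by $V^mw$, for $m$ large, enlarges $D$.
\end{proof}

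\begin{lemma}\label{lem:cone}
Let $C\subseteq K(W)$ be a finitely generated cone and let $U\subseteq\unb$. Assume that all vectors of $C$ vanish on $\unb\setminus U$, and that some vector of $C$ is positive on $U$. Then exactly one of the following holds: a set with at most one element governs $C$, or there is a productive exchange with $a,b\in C$.
\end{lemma}

\begin{proof}
The set $U$ governs $C$. Let $J\subseteq U$ be a minimal governing set, and suppose that it contains distinct $i$ and $j$. By minimality there are $y,z\in C$ such that $y$ is nonnegative on $J\setminus\{i\}$ with $y_i<0$, and $z$ is nonnegative on $J\setminus\{j\}$ with $z_j<0$.

Add all generators of $C$ to a large multiple of a vector of $C$ that is positive on $U$. The result $p$ is positive on $U$, and for each $x\in C$ we have $\lambda p-x\in C$ for all large $\lambda$. Choose $s,s'>0$ so that $u=p+sz$ and $v=p+s'y$ satisfy $u_j=v_i=0$. Then $u_i,v_j>0$. Since $J$ governs $C$, we also have $u,v\ge0$. For large $\lambda>1$, the vectors
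\[
a=\lambda v-u\qquad\text{and}\qquad b=\lambda u-v
\]
belong to $C$. They have the required signs on $i$ and $j$, and $a_jb_i-a_ib_j=(\lambda^2-1)u_iv_j\ne0$. The two round trips are $(\lambda^2-1)v_j\,u$ and $(\lambda^2-1)u_i\,v$, so the exchange is productive.

Conversely, let $a,b\in C$ form a productive exchange. Neither vector is nonnegative, so $\emptyset$ does not govern $C$. If $\{k\}$ did, then $a_k,b_k<0$, and the round trips would be negative on $k$.
\end{proof}

\begin{lemma}\label{lem:bottleneck}
$W$ has no bottleneck if and only if $W^\circ$ has a productive exchange.
\end{lemma}

\begin{proof}
Suppose that $W$ has no bottleneck. For each $J$ with $|J|\le1$, pick a vector of $K(W^\circ)$ showing that $J$ does not govern it. Apply Lemma~\ref{lem:cone} to the cone generated by these vectors and the effect of $I$, with $U$ the set of active unbounded resources. The converse is the last paragraph of the previous proof.
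\end{proof}

\section{Undecidability}\label{sec:undec}

We show that any exchange can simulate a two-counter machine.

\subsection{Two-counter machines}

A \emph{two-counter machine} $\Gamma$ has finitely many locations, among them an initial location $l_0$ and a final location $l_f$ without outgoing transitions. It has two counters over $\bbN$, which we name $2$ and $3$. A transition increments a counter, decrements a positive counter, or tests that a counter is zero. The machine \emph{halts} if some run leads from $l_0$, with both counters zero, to $l_f$. Halting is undecidable~\cite{Minsky}.

By prefixing two transitions, we may assume that every run from $l_0$ to $l_f$ starts by testing both counters for zero. So $\Gamma$ halts as soon as $l_f$ is reachable from $l_0$ with some initial counter values.

The \emph{ratio} of a transition is $p$ if it increments counter $p$, is $1/p$ if it decrements counter $p$, and is $1$ if it is a test.

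\subsection{Undecidability from an exchange}

Fix an exchange $a,b$ of $W$, and number the resources so that $i=1$ and $j=2$. After scaling, $a$ and $b$ are the effects of words $A$ and $B$ over $W$. Put
\[
u=|b_2|\,a+a_2\,b,\qquad v=b_1\,a+|a_1|\,b,\qquad \delta=a_2b_1-a_1b_2 .
\]
Then $u_1=v_2=\delta\ne0$ and $u_2=v_1=0$. Let $\varepsilon\in\{1,-1\}$ be the sign of $\delta$. The word $P=A^{|b_2|}B^{a_2}$ has effect $u$. Let $h$ be the sum of the maximum norms of its letters. Throughout this section, all capacities are at least $2h$.

\begin{lemma}\label{lem:buffer}
None of $A$, $B$, $P$ depletes a resource whose level is at least $h$. Each of them takes a bounded resource from level $y$ to a level at least $\min(y,h)$.
\end{lemma}

\begin{proof}
Every factor of these words has effect at least $-h$ on each resource. This gives the first claim. For the second, if no overflow occurs, the level does not decrease, because $a,b,u\in K(W)$. Otherwise the level is at least $2h$ at the last overflow, and falls by at most $h$ afterwards.
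\end{proof}

Fix an integer $\ell>h$, and put $e=\varepsilon\ell h\,u$ and $f=\varepsilon\ell h\,v$. Thus $e_1=f_2>0$ and $e_2=f_1=0$, and \emph{all entries of $e$ and $f$ are multiples of $\ell h$}. If the exchange is productive, then $\varepsilon=1$ and $e,f\ge0$.

Apart from zero weights, plays will be concatenations of copies of $A$ and $B$. Since $a$ and $b$ lie in the span of $e$ and $f$, the unbounded levels between two copies can be written as
\begin{equation}\label{eq:pos}
c+Xe+Yf
\end{equation}
for a fixed vector $c$. We call $(X,Y)$ the \emph{position}. The word $A$ decreases $X$ and increases $Y$. The word $B$ does the opposite.

\paragraph{Blocks}
For $(X,Y)\in\bbZ^2$ we have $Xe+Yf=ma+nb$, where
\[
m=\varepsilon\ell h\,(|b_2|X+b_1Y),\qquad n=\varepsilon\ell h\,(a_2X+|a_1|Y).
\]
Call $\gamma=(X,Y)$ \emph{admissible} if $m,n>0$. The \emph{block} $[\gamma]$ is then a gadget in which Player~1 chooses between two paths with the same endpoints, labelled $A^mB^n$ and $B^nA^m$. Either path adds $\gamma$ to the position. The vectors $(\varepsilon,0)$ and $(0,\varepsilon)$ are admissible.

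Let $(M,N)=(1,5^k)$ if $\varepsilon=1$, and $(M,N)=(5^k,1)$ if $\varepsilon=-1$. For a ratio $\rho\in\{1,2,3,\frac12,\frac13\}$, written $\rho^+/\rho^-$ in lowest terms, put
\[
\alpha_\rho=(-M\rho^-,\,N\rho^+),\qquad\text{and put}\qquad \beta=(N,-M).
\]
We fix $k$ so large that these six vectors are admissible. We then fix $n_0\ge1$ such that $n_0\gamma-(\varepsilon,\varepsilon)$ is admissible for each of the six vectors $\gamma$.

\paragraph{Transfers}
The gadget $\trf(\gamma)$ consists of the block $[n_0\gamma-(\varepsilon,\varepsilon)]$, followed by a loop in which Player~1 repeats the block $[\gamma]$ as often as he likes. If he repeats it $n-n_0$ times, we call $n$ the \emph{count} of the transfer. The position then moves by $n\gamma-(\varepsilon,\varepsilon)$.

\paragraph{Checks}
There are two checking gadgets:
\[
\chk_X:\ \ [(0,\varepsilon)]\to\Box\to[(0,\varepsilon)],
\qquad\qquad
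\chk_Y:\ \ [(\varepsilon,0)]\to\Box\to[(\varepsilon,0)].
\]
The state $\Box$ is called an $X$-\emph{checkpoint} or a $Y$-\emph{checkpoint}, and is controlled by Player~2. He may continue to the next block, or take an \emph{exit} path to a sink $\win$. The exit is labelled $A^\ell$ in $\chk_X$ and $B^\ell$ in $\chk_Y$.

\paragraph{Construction}
The game $\game_\Gamma$ has a state for each location of $\Gamma$. It starts with a copy of $\chk_Y$ leading to $l_0$. Each transition from $l$ to $l'$ with ratio $\rho$ becomes a fresh copy of
\[
l\to\trf(\alpha_\rho)\to\chk_X\to\trf(\beta)\to\chk_Y\to l' .
\]
If the transition tests counter $p$, the loop of the first transfer is unrolled $p$ times, and can be left only when the count is not divisible by $p$. Connecting edges have weight $0$, and all sinks have a loop of weight $0$. Player~1 controls every state except the checkpoints. The objectives are $\obj=\obj_1=\Diamond l_f$ and $\obj_2=\Diamond\win$.

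This is a game over $W$. Between two consecutive checkpoints, the position moves by exactly $n\gamma$, where $n$ is the count of the gadget $\trf(\gamma)$ between them. On a play reaching $l_f$, Player~1 wins, and Player~2 can deviate only by taking an exit. Hence:
\begin{quote}
$(\ast)$\quad $\game_\Gamma$ has a solution if and only if some sustainable play reaches $l_f$ and, at each of its visits to a checkpoint, the exit would deplete a resource.
\end{quote}

Let $R$ bound the change of $X$ and of $Y$ between the start of a block and the end of any copy of $A$ or $B$ in it, over the finitely many kinds of blocks above. Let $S\ge\max(n_0,2R+1)$ be a power of $5$. Neither constant depends on $\Gamma$.

\begin{proposition}\label{prop:core}
$\Gamma$ halts if and only if $\game_\Gamma$ has a solution for some stock.

Moreover, suppose that $\Gamma$ halts and that the exchange is productive. Let $c$ be an integer vector with all entries at least $h$ and with $c_1,c_2<\ell$. Then there is a solution for every stock that equals $c+(S-1)e$ on $\unb$ and is at least $h$ on $\bnd$.
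\end{proposition}

\begin{proof}
\textbf{Left to right.}
Take a halting run with $r$ transitions, of ratios $\rho_1,\dots,\rho_r$. For $1\le t\le r+1$, let $k_t$ and $k'_t$ be the values of counters $2$ and $3$ after $t-1$ transitions, and put
\[
X_t=S\,M^{2(r-t+1)}N^{2(t-1)}\,2^{k_t}3^{k'_t}.
\]
For $t\le r$, put
\[
n_t=\frac{X_t}{M\rho_t^-},\qquad Y_t=n_tN\rho_t^+,\qquad n'_t=\frac{Y_t}{M}.
\]
All these numbers are positive multiples of $S$, and $n'_tN=X_{t+1}$. If transition $t$ tests counter $p$, then $p$ does not divide $n_t$.

Start at position $(X_1-\varepsilon,0)$, and let Player~1 follow the run with counts $n_t$ and $n'_t$. The checkpoints are then visited at the positions
\[
(X_1,0),\ (0,Y_1),\ (X_2,0),\ \dots,\ (0,Y_r),\ (X_{r+1},0).
\]
The other endpoints of blocks have one of the forms
\begin{gather*}
(X_t\pm1,0),\qquad (X_t,0)+n\alpha_{\rho_t}-(0,\varepsilon)\quad(n_0\le n\le n_t),\\
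(0,Y_t\pm1),\qquad (0,Y_t)+n\beta-(\varepsilon,0)\quad(n_0\le n\le n'_t).
\end{gather*}
All endpoints satisfy $X,Y\ge0$ and $X+Y\ge S-1\ge2R$.

If a block starts with $X\ge R$, Player~1 chooses the path $A^mB^n$. Then $X$ stays nonnegative, while $Y$ first rises and then falls to its final value, which is nonnegative. Otherwise the block starts with $Y\ge R$, and he chooses $B^nA^m$. So $X,Y\ge0$ before and after every copy of $A$ or $B$.

It remains to choose $c$ in~\eqref{eq:pos}. Take $h\le c_1,c_2<\ell$. Take the other entries so large that~\eqref{eq:pos} is at least $h$ at the finitely many positions visited. Give each bounded resource a stock of at least $h$. By Lemma~\ref{lem:buffer}, the play is sustainable. At an $X$-checkpoint resource~1 has level $c_1<\ell$, so $A^\ell$ depletes it. Likewise $B^\ell$ depletes resource~2 at a $Y$-checkpoint. By $(\ast)$ there is a solution.

If the exchange is productive, then $e,f\ge0$, so entries $c_j\ge h$ are large enough. Also $\varepsilon=M=1$, so the initial position is $(S-1,0)$. This proves the second statement.

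\medskip
\noindent\textbf{Right to left.}
Fix a stock and a play as in $(\ast)$. Let $c$ in~\eqref{eq:pos} be the stock, so that the endpoints of blocks have integer positions. We claim that all visits to $X$-checkpoints occur at the same value of $X$.

Consider such a visit. Let $j$ be a resource that the exit $A^\ell$ would deplete, and let $z$ be its level at the checkpoint.
\begin{enumerate}
\item \emph{The resource $j$ is unbounded.} The preceding block contains a copy of $A$, which was executed without depletion from some level $y$ of $j$. If $j$ were bounded then, by Lemma~\ref{lem:buffer}, every later copy of $A$ would start from a level at least $\min(y,h)$. This includes the copies on the exit, so none of them would deplete $j$.

\item \emph{We have $z<\ell h$ and $f_j=0$.} The first claim holds because $A^\ell$ depletes $j$. At the two ends of the gadget $\chk_X$, the levels of $j$ are $z-f_j$ and $z+f_j$, in some order. Both are nonnegative, so $|f_j|\le z<\ell h$. But $f_j$ is a multiple of $\ell h$.

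\item \emph{We have $a_j<0$.} Since $f_j=0$, we have $b_1a_j+|a_1|b_j=0$. Suppose that $a_j\ge0$, so that $b_j\le0$. The first copy of $A$ in the next block is then executed, without depletion, from a level at most $z$. Every copy of $A$ on the exit starts from a level at least $z$. So the exit does not deplete $j$, a contradiction.

\item \emph{We have $e_j>z$.} From $a=(a_1/e_1)e+(a_2/f_2)f$ we get $a_j=(a_1/e_1)e_j$. Hence $e_j>0$, and so $e_j\ge\ell h>z$.
\end{enumerate}
By items 1 and 2, the level of $j$ at position $(X,Y)$ is $c_j+Xe_j$. By item 4, it would be negative at any smaller integer value of $X$. So no visit to an $X$-checkpoint has a smaller value of $X$ than this one. The visit was arbitrary, and the claim follows. Symmetrically, all visits to $Y$-checkpoints occur at the same value of $Y$.

Let the play traverse transitions of ratios $\rho_1,\dots,\rho_r$, with counts $n_t$ and $n'_t$ in the two transfers of the $t$-th one. Comparing consecutive $Y$-checkpoints, and then consecutive $X$-checkpoints, gives
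\[
n_tN\rho_t^+=n'_tM\quad(t\le r),\qquad\qquad n'_tN=n_{t+1}M\rho_{t+1}^-\quad(t<r).
\]
So the positive integers $z_t=n_t\rho_t^-$ satisfy $z_{t+1}=z_t\,\rho_t\,(N/M)^2$.

Read the exponent of $p\in\{2,3\}$ in $z_t$ as the value of counter $p$ before transition $t$. Since $M$ and $N$ are powers of $5$, the counters are updated correctly. A decrement of $p$ is legal because $p=\rho_t^-$ divides $z_t$. A test of $p$ is legal because $p$ does not divide $n_t=z_t$. We obtain a run from $l_0$ to $l_f$, so $\Gamma$ halts.
\end{proof}

\begin{theorem}\label{thm:undec}
For games over $W$ with two players and reachability objectives:
\begin{enumerate}
\item the unknown-stock problem is undecidable if $W$ has an exchange;
\item the given-stock problem is undecidable if $W$ has a productive exchange;
\item the empty-stock problem is undecidable if $W$ has no bottleneck.
\end{enumerate}
\end{theorem}

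\begin{proof}
Items 1 and 2 follow from Proposition~\ref{prop:core} with $\ell=h+1$, taking $c=(h,\dots,h)$ for item~2.

For item 3, Lemma~\ref{lem:bottleneck} gives a productive exchange of $W^\circ$. We use only weights of $W^\circ\cup\{0\}$, so we may ignore the inactive resources. Define $A$, $B$, $P$ and $h$ from this exchange. Let $c$ be the effect of $I^h$, where $I$ is the word of Lemma~\ref{lem:prime}. All entries of $c$ are at least $h$. Choose capacities that are at least $2h$ and so large that $I^h$ causes no overflow. Choose $\ell>\max(c_1,c_2)$, build $\game_\Gamma$, and prefix it with a path labelled
\[
I^h\,P^{\ell h(S-1)} .
\]
Since $u\ge0$, Lemma~\ref{lem:buffer} shows that this path is sustainable from the empty stock. It ends with levels $c+(S-1)e$ on $\unb$ and at least $h$ on $\bnd$. By Proposition~\ref{prop:core}, the resulting game has a solution if and only if $\Gamma$ halts.
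\end{proof}

\section{The remaining technologies and decidability}\label{sec:dec}

We now show that Theorem~\ref{thm:undec} extends to no other technology.

\subsection{Unfoldings and guarded systems}

We start from the usual description of equilibrium outcomes by punishments~\cite{Ummels08,CFGR16}. A history is \emph{winning for $i$} if from it player $i$ can force a sustainable play satisfying $\obj_i$, whatever the others do.

\begin{lemma}\label{lem:punish}
A sustainable play satisfying $\obj$ is the outcome of a solution if and only if, for each player $i$, it satisfies $\obj_i$ or has no prefix that is winning for $i$.
\end{lemma}

\begin{proof}
A losing player can deviate profitably from a prefix that is winning for him. Conversely, suppose that the condition holds and that a losing player $i$ is the first to leave the play. The resulting history is not winning for him either. By Borel determinacy, the others have a joint strategy that denies him a sustainable play satisfying $\obj_i$. Following the play, and switching to these strategies after a deviation, is a solution.
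\end{proof}

As in~\cite{CDJOT22}, we \emph{unfold} the arena by storing the bounded levels in the states. An edge that depletes a bounded resource is redirected to a sink $\bot$, and plays that reach $\bot$ fail all objectives. Overflow can only lose resources. So every cycle avoiding $\bot$ has its effect in $K(T)$, where $T\subseteq W$ is the finite set of nonzero weights of the game.

Take the product of the unfolding with deterministic parity automata for the objectives. Whether a sustainable history is winning for $i$ now depends only on its last state and on the unbounded levels. For each state, the winning levels form an upward-closed set. Its finitely many minimal elements are computable: they are the minimal initial credits in a multi-dimensional energy parity game~\cite[Theorem~4]{AMSS13}.

For each set $L$ of players, remove $\bot$ and take a further product with a B\"uchi automaton for $\obj\wedge\bigwedge_{i\notin L}\obj_i$. Require at every step that the unbounded levels are nonnegative and are not winning for any $i\in L$. We call the result a \emph{guarded system}. Its guards are Boolean combinations of tests $x_j\ge\theta$, with $0\le\theta\le\Theta$ for a computable $\Theta$. Its cycles have effects in $K(T)$. By Lemma~\ref{lem:punish}, a solution exists if and only if one of these systems has an accepting run.

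\subsection{Empty and given stocks}

\begin{proposition}\label{prop:given}
If $W$ has no productive exchange, the given-stock problem over $W$ is in $\twoexptime$.
\end{proposition}

\begin{proof}
We refine the unfolding, at exponential cost, until at most one resource remains. The last step is a routine combination of known algorithms.

\emph{Resources that cannot be accumulated.}
Let $Z$ be the set of $j\in\unb$ on which all nonnegative vectors of $K(T)$ vanish. The effect $x$ of a sustainable history is a nonnegative combination of $T$ with $x\ge-x^0$. These constraints define a polyhedron whose recession cone consists of the nonnegative vectors of $K(T)$. So for $j\in Z$ the linear program that maximizes $x_j$ is bounded, and its optimum is at most exponential in the input size.

We store the exact levels of $Z$ in the states. Edges that deplete these resources or exceed the bound are redirected to $\bot$, which affects no sustainable history. Cycles avoiding $\bot$ now have their effects in
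\[
C=\{x\in K(T)\mid x_j=0\text{ for all }j\in Z\}.
\]

\emph{Reduction to one resource.}
Let $U=\unb\setminus Z$. If $U$ is empty, no resource remains. Otherwise, by the definition of $Z$, a sum of nonnegative vectors of $K(T)$ lies in $C$ and is positive on $U$. By Lemma~\ref{lem:cone}, some singleton $\{k\}\subseteq U$ governs $C$. By Farkas' lemma, for each $j\in U\setminus\{k\}$ there is a form
\[
g_j(x)=t_jx_j-s_jx_k\qquad(t_j>0,\ s_j\ge0)
\]
that is nonnegative on $C$. Linear programming provides integer coefficients of polynomial bit size.

A path decomposes into cycles and a simple path. So along any path avoiding $\bot$, the value of $g_j$ on the levels falls by at most some exponential $\Delta$. We store this value in the state until it first exceeds $\Delta$. This requires exponentially many values, since it never falls below $g_j(x^0)-\Delta$.

Once the value has exceeded $\Delta$ it stays nonnegative, and then $x_k\ge0$ implies $x_j\ge0$. While it is stored, $x_j\ge0$ is equivalent to $s_jx_k\ge-g_j$. This is a lower bound on $x_k$ determined by the state or, if $s_j=0$, a condition on the state alone, whose violation we send to $\bot$. A play is thus sustainable if and only if it avoids $\bot$ and satisfies $x_k\ge\theta(q)$ at each state $q$, for integers $\theta(q)\ge0$ of at most exponential magnitude. We keep $x_k-\theta(q)$ as the only resource.

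\emph{Solving the one-resource game.}
The product with the parity automata has a doubly exponential number $n$ of states, an exponential number $m$ of priorities, and weights bounded by an exponential $w\ge1$. In a one-resource energy parity game, the states that are winning for some credit are computable in time $n^{O(m)}w$, and credit $(n-1)w$ suffices from each of them~\cite{CD12}.

The least winning levels are therefore given by a finite parity game on states paired with levels in $[0,nw]$. A move below $0$ loses. A move above $nw$ ends the game, and wins exactly if its target is winning for some credit. This game is solved in doubly exponential time. Each guarded system is now a one-counter B\"uchi automaton of doubly exponential size, even with its constants written in unary. Its emptiness is decidable in time polynomial in that size~\cite{BEM97}.
\end{proof}

\subsection{Unknown stocks}

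Call a linear form \emph{signed} if it is nonnegative on all of $K(T)$ or nonpositive on all of $K(T)$. An unbounded resource $j$ is \emph{monotone} if $x_j$ is signed, and \emph{fluctuating} otherwise.

\begin{lemma}\label{lem:cases}
If $T$ has no exchange, then one of the following holds.
\begin{enumerate}
\item[(a)] For all distinct fluctuating $i,j$, some form $sx_i-tx_j$ with positive integers $s,t$ is signed.
\item[(b)] The fluctuating coordinates are pairwise proportional on $K(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i\neq j$ be fluctuating, and project $K(T)$ onto these two coordinates. Suppose that the projection misses one of the open quadrants $x_i<0<x_j$ and $x_j<0<x_i$. A separating line gives a nonzero signed form $sx_i-tx_j$ with $s,t\in\bbN$. Both coefficients are positive because $i$ and $j$ fluctuate.

Suppose instead that the projection contains a point $a$ of the first quadrant and a point $b$ of the second. For any point $x$ of the projection and small $\eta>0$, the point $a+\eta x$ is in the same quadrant as $a$. As there is no exchange, both $a$ and $a+\eta x$ are collinear with $b$, and hence so is $x$. Thus $x_j$ is a negative multiple of $x_i$ on $K(T)$.

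If (a) fails, there is a pair $i,j$ of this second kind. Suppose that some fluctuating $x_k$ is not proportional to $x_i$. Then the pairs $k,i$ and $k,j$ are of the first kind, so $x_k-rx_i$ and $x_k+r'x_i$ are signed for some $r,r'>0$. If their signs agree, then $x_k$ is signed. If not, then $x_i$ is signed. Both are impossible, so (b) holds.
\end{proof}

We use two known results. In both, the question is whether some run visits a given set of states infinitely often.
\begin{itemize}
\item It is decidable for nondeterministic counter machines with zero tests in which every counter except one switches between increasing and decreasing a bounded number of times~\cite{DIS01}. Such counters are called \emph{reversal-bounded}.
\item It is decidable for one-counter automata that compare their counter, by $<$, $=$ and $>$, with existentially quantified parameters in $\bbN$~\cite[Corollary~3.4]{BQS}.
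\end{itemize}

\begin{proposition}\label{prop:unknown}
If $W$ has no exchange, the unknown-stock problem over $W$ is decidable.
\end{proposition}

\begin{proof}
We enumerate the stocks of the bounded resources. It remains to decide whether a guarded system has an accepting run from some unbounded levels. Linear programming tells us which case of Lemma~\ref{lem:cases} holds, and provides the forms involved.

Let $g$ be an integer form that is nonnegative on $K(T)$. Let $\pi(q)$ be the least value of $g$ on the effect of a path ending in the state $q$. It is finite because $g$ is nonnegative on cycles. Then $\hat g=g(x)-\pi(q)$ never decreases along a run. For a nonpositive form we argue with $-g$. So each signed form $g$ has a version $\hat g$ that is monotone along runs and differs from $g(x)$ by a bounded function of the state.

Given a bound $D$, the \emph{summary} of $\hat g$ is its value if $|\hat g|\le D$, and its sign otherwise. It changes at most $2D+2$ times along a run. For large $D$, the state and the summary of $\hat x_j$ determine all tests on a monotone resource $j$.

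\medskip
\noindent\emph{Case (a).}
Consider the forms $x_j$ for monotone $j$, and one form $sx_i-tx_j$ for each fluctuating pair. Let $\mu$ bound the absolute values of the weights. Up to and including the first violation of a guard, all levels are at least $-\mu$. We can therefore choose $D$ so large that, for each pair form $g=sx_i-tx_j$,
\[
\hat g>D\ \Rightarrow\ x_i>\Theta,\qquad\qquad \hat g<-D\ \Rightarrow\ x_j>\Theta .
\]
Call a fluctuating resource \emph{critical} if no summary shows in this way that it exceeds $\Theta$. The form of any two critical resources is known exactly from the state and the summaries. Hence all guards can be evaluated by comparing a single critical level, if there is one, with constants.

We simulate the system by a counter machine that first guesses the stock. It keeps the summaries in its control state, and the excess of each $|\hat g|$ over $D$ in a reversal-bounded counter. For each resource it has two further counters, recording the stock plus the total production, and the total consumption. Its one unrestricted counter holds $x_k+\mu$ for a critical $k$, if there is one.

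When a summary changes, the machine selects a critical resource afresh. It reloads the unrestricted counter from the two totals of that resource, which it restores using auxiliary counters. This happens a computably bounded number of times, so all other counters are reversal-bounded. We conclude by~\cite{DIS01}.

\medskip
\noindent\emph{Case (b).}
For a monotone resource $j$ we keep only the summary of $\hat x_j$, guessing its initial value. If $\hat x_j$ is nonincreasing and above $D$, we may guess at any step that it crosses to a value at most $D$ consistent with that step. If it never crosses, we require that it decreases only finitely often, which a nondeterministic B\"uchi condition can enforce. Every actual run is described in this way. Conversely, every such description is realized by a suitable stock of $j$.

Multiplying the weights and thresholds of a resource by a positive integer $t$ does not change the answer, since a stock $c$ then behaves as $\lfloor c/t\rfloor$ did. So if some resource $i$ fluctuates, we may assume that $x_j=\pm x_i$ on $K(T)$ for every fluctuating $j$. The form $x_j\mp x_i$ vanishes on cycles, so its change along any path is bounded. Along a run we can thus write
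\[
x_j=\pm(y+k_j-p_j)\qquad\text{for every fluctuating }j.
\]
Here $y$ is $x_i$ plus an arbitrary constant, $k_j$ is a bounded offset that starts at $0$ and is kept in the control state, and $p_j$ is constant.

Taking the arbitrary constant large, we may assume that $p_j\ge0$ and that $y+k_j\ge\Theta$ throughout. Conversely, any initial $y$ and any $p_j$ define initial levels, whose nonnegativity is checked by the first guard. Every test now compares $y$, shifted by a known constant, with a parameter $p_j$. We conclude by~\cite{BQS}.
\end{proof}

\begin{theorem}\label{thm:dec}
For games over $W$ with any number of players and LTL objectives:
\begin{enumerate}
\item the unknown-stock problem is decidable if $W$ has no exchange;
\item the given-stock problem is $\twoexptime$-complete if $W$ has no productive exchange;
\item the empty-stock problem is $\twoexptime$-complete if $W$ has a bottleneck.
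\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 is Proposition~\ref{prop:unknown}, and the upper bound in item 2 is Proposition~\ref{prop:given}. For item 3, redirect to $\bot$ all edges with weights outside $W^\circ\cup\{0\}$, since no sustainable history uses them. By Lemma~\ref{lem:bottleneck}, Proposition~\ref{prop:given} applies to $W^\circ$.

Hardness needs only zero weights. Let Player~2 choose between a sink, which satisfies $\obj$ and $\obj_1$ but not $\obj_2$, and playing a zero-sum LTL game against Player~1, in which $\obj$ fails. A solution exists if and only if he cannot win that game. Deciding this is $\twoexptime$-hard~\cite{PR89,Rosner92}.
\end{proof}

\section{Conclusion}

We classified all sets of weights by the decidability of careful rational synthesis, for empty, given and unknown initial stocks. From an empty stock, the undecidability theorem of~\cite{CDJOT22} holds for every technology without a bottleneck. Their $\twoexptime$ bound holds for all the others. Decidable classes that go beyond a bottleneck must therefore restrict something other than the set of weights, such as the graph of the arena.

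The three frontiers are distinct. With unbounded resources, $\{(-1,2),(2,-1)\}$ is decidable from the empty stock and undecidable from a given one. The lossy technology of Example~\ref{ex:two} is decidable from a given stock and undecidable from an unknown one. At the other end, $\{w\in\bbZ^d\mid w_1\le\dots\le w_d\}$ has no exchange, so all three problems are decidable for it.

We have not determined the exact complexity of the unknown-stock problem for technologies without an exchange. It would also be interesting to know whether the same frontiers hold for non-cooperative rational synthesis.

\end{document}
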